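# Tree-Guided Logic Aggregation of Rare Features at the Oracle Rate for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare binary features, such as diagnosis codes, are naturally merged along a hierarchy with the operation "or". An oracle that knows which categories to form has prediction error $\sigma^2D/n$, where $D$ counts the combinations of these categories seen in the data. The existing convex method has only an $n^{-1/2}$ guarantee, which grows with the coefficients and exponentially with the branching of the tree. We show that one linear program attains the oracle rate up to a factor of order $\log^2n$ when the depth of the tree and the number of codes per record are bounded. No condition is placed on prevalences, correlations, branching or effect sizes, and the categories may combine through arbitrary logic. The result follows from an oracle inequality valid for every design matrix, in which the factorization norm $\gamma_2$ replaces the restricted eigenvalue. Its exponent is optimal for polynomial-time estimators under the planted clique conjecture. A rounding step returns a short list of categories with the same accuracy.

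## 1 Introduction

An electronic health record lists a few diagnosis codes out of many thousands. Most codes are too rare to study separately, but they lie in a hierarchy, and the codes below a node can be merged into one indicator: the patient has *some* condition in this category. The task is to choose the categories, each at its own level of specificity, and to learn how they jointly determine the outcome.

Yan and Bien (2021) introduced tree-guided aggregation for counts, which are merged by summation. Chen et al. (2022) merged binary features by "or", and used inclusion–exclusion to make this form of logic regression (Ruczinski et al., 2003) convex. The error bound for their estimator, TSLA, is of order $\sigma\{(2^k-1)\log(p\vee n)/n\}^{1/2}$ times a norm of the coefficients, where $k$ is the largest number of children of a node and $p$ is the expanded dimension. They called for bounds that reflect rarity and the true aggregation pattern, and for extensions to other logic operations and to graphs. More recently, Manage et al. (2026) treated nonlinear functions of summed features, proving selection consistency for the global minimizer of a nonconvex criterion.

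The natural benchmark is least squares on the correct categories, whose error is of order $1/n$. For lasso-type methods this rate usually requires a restricted eigenvalue condition. Such conditions are implausible here, since a node, its dominant child and their interactions can be almost identical. Without them, these methods can converge slowly (Dalalyan et al., 2017; Zhang et al., 2017). There is also evidence that no efficient method matches subset selection on general designs (Zhang et al., 2014; Buhai et al., 2024; Kelner et al., 2024).

The closest positive results concern piecewise constant signals with a special geometry. Dynamic programming gives fast rates on lattices (Donoho, 1997; Chatterjee and Goswami, 2021), and graph cuts give them for signals with few jumps along the edges of a graph (Fan and Guan, 2018). Overlapping disease categories have neither structure.

We show that rarity is enough to make the oracle rate attainable. The idea is to put the $\ell_1$ penalty on the *level sets* of the regression function. This penalty ignores effect sizes, as a count of parameters does, but it is convex. Assigning each observation a distribution over values is a standard relaxation in metric labeling and imaging (Kleinberg and Tardos, 2002; Lellmann and Schnörr, 2011). Our contribution is to combine it with an arbitrary design and to prove a fast oracle inequality, together with lower bounds that explain its form.

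Section 2 defines the estimator. Section 3 describes its guarantees, Section 4 their optimality, and Section 5 their limitations. Formal statements and all proofs are in the Supplement.

## 2 Logic Aggregation Framework through Level Sets

Let $X_0\in\{0,1\}^{n\times p_0}$, $n\ge2$, be a fixed design with at most $r\ge1$ ones in each row. Its columns are the leaves of a rooted tree $T$ of depth $h$. We observe
$$
y=\mu+\varepsilon,\qquad E\,e^{\langle a,\varepsilon\rangle}\le e^{\sigma^2\|a\|^2/2}\quad\text{for all }a\in\mathbb R^n, \tag{1}
$$
where $\sigma>0$ is known. Independent binary outcomes satisfy (1) with $\sigma=1/2$.

For a node $u$, let $z_u\in\{0,1\}^n$ be the "or" of the leaves below it, and let $Z$ have these columns. We say that $u$ is *present* in record $i$ if $z_{iu}=1$. Given a set $S$ of nodes, the *profile* $P_i$ is the set of nodes of $S$ present in record $i$. Write $\mathcal P(S)$ for the set of observed profiles, $D(S)=|\mathcal P(S)|$, and
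$$
\mathcal M_S=\{f\in\mathbb R^n:\ f_i=f_j\text{ whenever }P_i=P_j\}.
$$
This space has dimension $D(S)$. It contains every linear or logistic model in any Boolean combinations of the $z_u$, $u\in S$.

An *antichain* is a set of nodes none of which is an ancestor of another. The *order* of $S$ is the largest size of an antichain contained in an observed profile. It is at most $r$.

### 2.1 Tree-Guided Feature Expansion

The factorization norm of a matrix $W$ is
$$
\gamma_2(W)=\min\Big\{\max_i\|a_i\|\,\max_j\|b_j\|:\ W_{ij}=\langle a_i,b_j\rangle\Big\};
$$
see Matoušek et al. (2020). It is at most the largest row norm of $W$, and at most the largest column norm. Fix $\kappa\ge\max\{1,\gamma_2(Z)\}$. One may always take $\kappa=\sqrt{r(h+1)}$.

For a set $A$ of nodes, put $z_A=\prod_{u\in A}z_u$ entrywise, with $z_\emptyset=\mathbf 1$, and
$$
w_A=\min\{(\sqrt2\,\kappa)^{|A|},\ \|z_A\|\}.
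$$
Choose $m\le r$. The expanded design $X$ has a column $z_A/w_A$ for each antichain $A$ with $|A|\le m$ and $z_A\ne0$. The members of an antichain present in a record lie above distinct codes of that record. Hence the number of columns satisfies
$$
p\le n\sum_{j\le m}\binom rj(h+1)^j\le n(h+2)^r, \tag{2}
$$
whatever the branching of $T$.

### 2.2 Level-Set Reparameterization

The next two steps apply to any $X\in\mathbb R^{n\times p}$ whose column space contains $\mathbf 1$. Let $G\subset\mathbb R$ be a finite set of candidate values. Give each $v\in G$ its own coefficient vector $\beta_v\in\mathbb R^p$, and call $B=(\beta_v)_{v\in G}$ *feasible* if
$$
q_v:=X\beta_v\ge0\quad(v\in G),\qquad \sum_{v\in G}q_v=\mathbf 1. \tag{3}
$$
Thus record $i$ receives a probability distribution $(q_{iv})_{v\in G}$. An ordinary regression vector $f$ corresponds to the indicators $q_v=1\{f=v\}$. Its complexity is
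$$
\mathcal C(f)=\sum_{v\in\{f_1,\dots,f_n\}}\min\big\{\|\beta\|_1:\ X\beta=1\{f=v\}\big\},
$$
with $\min\emptyset=\infty$. This depends on which entries of $f$ are equal, and not on their sizes.

### 2.3 Level-Set Regularization

With $\|B\|_1=\sum_v\|\beta_v\|_1$, the estimator is
$$
\hat B\in\arg\min_{B\text{ feasible}}\Big\{\sum_{i=1}^n\sum_{v\in G}q_{iv}(y_i-v)^2+\lambda\|B\|_1\Big\},\qquad \hat\mu=\sum_{v\in G}v\,\hat q_v. \tag{4}
$$
This is a linear program. The loss of a record is its squared residual plus the variance of its fitted distribution. The variance term limits overfitting, which allows $\lambda$ to be only polylogarithmic in $n$ when $\gamma_2(X)$ is bounded.

## 3 Computation and Theoretical Guarantee

Problem (4) is solvable in time polynomial in $n$ and $p$. For every design $X$, with suitable $G$ and $\lambda$ and probability at least $1-1/n$,
$$
\frac1n\|\hat\mu-\mu\|^2\preceq\inf_{f\in\mathbb R^n}\Big\{\frac1n\|f-\mu\|^2+\frac{\sigma^2\gamma_2(X)\,\mathcal C(f)\log n\,\log(np)}{n}\Big\}. \tag{5}
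$$
Here $\preceq$ hides an absolute constant; see Theorem B.3. Unlike an eigenvalue condition, $\gamma_2(X)$ is unaffected by repeated columns, and it is small whenever the rows are sparse and the entries bounded.

For the expanded design, $\gamma_2(X)\le\sqrt3$. If $S$ has order at most $m$, then every $f\in\mathcal M_S$ satisfies
$$
\mathcal C(f)\le K(S):=\sum_{A\subseteq S}2^{|A|}w_A\le\sum_{P\in\mathcal P(S)}(4\kappa)^{|P|}. \tag{6}
$$
Combinations that never occur have $w_A=0$ and cost nothing. Taking $m=r$, we obtain for every design, tree and mean vector
$$
\frac1n\|\hat\mu-\mu\|^2\le\min_S\Big\{\frac{15}{n}\operatorname{dist}^2(\mu,\mathcal M_S)+C_{r,h}\,\frac{\sigma^2D(S)\log^2n}{n}\Big\}, \tag{7}
$$
where $C_{r,h}$ depends only on $r$ and $h$ (Corollary B.4).

The bounds also allow $r$ and $h$ to grow. If at most $t$ selected categories occur together, take $m=\min(t,r)$. The factor lost to the oracle is then at most $(4\kappa)^t$ times logarithms, and the running time is polynomial for fixed $t$. For deep trees, $\kappa$ can be taken as $\sqrt r$ times logarithms (Lemma B.1).

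The tree enters (6) only through $\kappa$. For any binary matrix $Z$ of candidate categories, such as one derived from an ontology graph, (5) and (6) hold with all sets of size at most $m$ in place of antichains.

The fit can also be made interpretable. Given a budget $s$, a rounding step returns at most $4rs$ nodes and a function of their profiles. Up to a constant, it keeps the above guarantee against every $S$ with $|S|\le s$ (Theorem B.5). For bounded outcomes, (4) also predicts new records at the corresponding rate, under any joint distribution of the codes (Theorem B.6).

## 4 Optimality and Comparison with Competing Methods

Under Gaussian noise, the minimax value of $E\|\hat\mu-\mu\|^2$ over a $D$-dimensional subspace is $\sigma^2D$. Hence (7) is optimal up to $C_{r,h}\log^2n$ *for each design and each $S$ separately*, even against estimators that are told $S$.

No sharper analysis of TSLA can give (7). Proposition B.7 exhibits a model with two relevant codes, at most two codes per record and effect size $\sigma$. TSLA has error at least of order $\sigma^2n^{-2/3}$ for all values of its tuning parameters, while (4) has error $O(\sigma^2\log^3n/n)$.

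The factor $\gamma_2(X)$ is a cost of efficient computation. Replacing it in (5) by $\gamma_2(X)^{1-\eta}$ would give a polynomial-time algorithm for planted cliques of size $n^{1/2-\eta/4}$. There is also low-degree evidence that the factor $\sqrt r$ is needed within tree models, even when the relevant categories never occur together. Both statements are in Theorem B.8.

## 5 Discussion

When records contain few codes, logic aggregation is possible in polynomial time with nearly the accuracy of an oracle, however correlated the codes are.

Three limitations remain. First, (6) is exponential in the number of selected categories that occur in one record, and we have not shown this to be necessary. Second, our oracle fits the full space $\mathcal M_S$. If the mean is known to be additive and the categories often co-occur, then $D(S)$ can greatly exceed $|S|+1$, and (7) need not be optimal for that smaller model. Third, the linear program is large and the constants are conservative. We report no numerical study, and a practical solver would require further work.

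# Supplement

## A Computation

Fix $\delta\in(0,1)$ and $\gamma\ge\gamma_2(X)$. Set $L=\lceil\log_2n\rceil$ and choose
$$
\ell\ge\log\{8L(n+p)/\delta\},\qquad \lambda=1200\,\sigma^2\gamma L\ell, \tag{8}
$$
$$
G=\big\{y_i+j\sigma/\sqrt n:\ 1\le i\le n,\ j\in\mathbb Z,\ |j|\le\lceil\sqrt{2n\ell}\,\rceil\big\}. \tag{9}
$$
Then $|G|=O(n^{3/2}\ell^{1/2})$, whatever the range of $\mu$.

**Selection of categories.** Given $\hat\mu$ and a budget $s$, let $E_{ij}=\{u:z_{iu}\ne z_{ju}\}$.

1. Minimize $\|e\|^2$ over $e\in\mathbb R_+^n$ and $a\in\mathbb R_+^{T}$, subject to $\sum_ua_u\le s$ and
$$
e_i+e_j\ge|\hat\mu_i-\hat\mu_j|\Big(1-\sum_{u\in E_{ij}}a_u\Big)\quad\text{for all }i,j.
$$
2. Let $t_u$ be $4r$ times the sum of $a$ over $u$ and its ancestors. For $U\in[0,1)$, let $S_U$ contain the nodes $u$ for which $(t_u-4ra_u,\,t_u]$ meets $U+\mathbb Z$. Let $\hat S$ be a smallest $S_U$.
3. Let $\tilde\mu$ be the orthogonal projection of $\hat\mu$ onto $\mathcal M_{\hat S}$.

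Step 1 is a convex quadratic program, and Step 2 compares $O(|T|)$ distinct sets. Selecting features by covering conflicting pairs of records goes back to Almuallim and Dietterich (1994).

## B Theory

### B.1 Theoretical Results

**Lemma B.1.** *For every tree and design,*
$$
\gamma_2(Z)\le\sqrt r\,\min\Big\{\sqrt{h+1},\ \sqrt{1+\log_2p_0}\,\big(1+\log_2(h+1)\big)\Big\}.
$$
*The expanded design has $\gamma_2(X)\le\sqrt3$, and (6) holds for every $S$ of order at most $m$ and every $f\in\mathcal M_S$.*

The next lemma takes the place of an eigenvalue condition. Dalalyan et al. (2017) split the noise by an orthogonal projection. Here the splitting map comes from a minimax argument, using the known bound on weighted trace norms by $\gamma_2$ (Lee et al., 2008).

**Lemma B.2.** *Let $\varepsilon$ satisfy (1), let $W\in\mathbb R^{n\times N}$ be fixed with $\gamma_2(W)\le\gamma$, and let $\gamma,\rho,\ell>0$. With probability at least $1-2(n+N)e^{-\ell}$,*
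$$
|\langle\varepsilon,Wd\rangle|\le\rho\|Wd\|_1+\frac{2\sigma^2\gamma\ell}{\rho}\|d\|_1\qquad\text{for all }d\in\mathbb R^N.
$$

**Theorem B.3.** *Let $X$ be any real matrix with $\mathbf 1$ in its column space, and let $\mu\in\mathbb R^n$. Under (1), (8) and (9), with probability at least $1-\delta$, every solution of (4) satisfies*
$$
\|\hat\mu-\mu\|^2\le\inf_{f\in\mathbb R^n}\big\{15\|f-\mu\|^2+4\lambda\,\mathcal C(f)\big\}.
$$

Combining this with Lemma B.1 gives the result for logic aggregation.

**Corollary B.4.** *For the expanded design and $\gamma=2$, with probability at least $1-\delta$,*
$$
\|\hat\mu-\mu\|^2\le R(S):=15\operatorname{dist}^2(\mu,\mathcal M_S)+4\lambda K(S)
$$
*simultaneously for all $S$ of order at most $m$.*

Bound (7) follows with $m=r$, $\kappa=\sqrt{r(h+1)}$, $\delta=1/n$ and the smallest $\ell$ in (8), using (2) and $|P|\le r(h+1)$.

**Theorem B.5.** *The selection procedure gives $|\hat S|\le4rs$ and*
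$$
\|\tilde\mu-\hat\mu\|\le2\min_{|S|\le s}\operatorname{dist}(\hat\mu,\mathcal M_S).
$$
*On the event of Corollary B.4, $\|\tilde\mu-\mu\|^2\le13R(S)$ for all $S$ of order at most $m$ with $|S|\le s$.*

For prediction, let $(x_i,y_i)$, $i\le2n$, be independent and identically distributed, with $y_i\in[0,1]$ and at most $r$ codes in $x_i$. Write $\mu(x)=E(y\mid x)$. The last $n$ outcomes are unobserved. Build $X$ and impose (3) on all $2n$ records, but sum the loss in (4) over the first $n$ only. Take
$$
m=r,\quad \kappa=\sqrt{r(h+1)},\quad G=\{0,1/n,\dots,1\},\quad \ell=\log\{32Ln^2(h+2)^r\},\quad \lambda=600L\ell.
$$

**Theorem B.6.** *Let $S$ be any set of nodes, $\pi_P$ the probability of profile $P$, and $f$ any $[0,1]$-valued function of the profile. Then*
$$
E\,\frac1n\sum_{i>n}\{\hat\mu_i-\mu(x_i)\}^2\le12E\{f(x)-\mu(x)\}^2+\frac{7\lambda}{n}\sum_{P\subseteq S}(4\kappa)^{|P|}\min(1,2n\pi_P).
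$$

**Proposition B.7.** *There are designs with $n\to\infty$ and $r=2$, binary trees, and means $\mu=\sigma x_a(1-x_b)$ for two codes $a,b$, with the following property under Gaussian noise. With probability tending to one, every TSLA solution $\check\mu$, for every choice of tuning parameters, has $\|\check\mu-\mu\|^2\ge c\sigma^2n^{1/3}$ for an absolute $c>0$, whereas $\|\hat\mu-\mu\|^2\preceq\sigma^2\log^3n$.*

The planted clique conjecture asserts that, for each $\eta>0$, no polynomial-time algorithm finds a clique of size $n^{1/2-\eta}$ planted in $G(n,1/2)$ with probability bounded away from zero. Its use in statistics follows Berthet and Rigollet (2013). Part (b) below uses the low-degree framework (Kunisky et al., 2019). Its construction is a binary analogue of the negative spike in Buhai et al. (2024) and Kelner et al. (2024).

**Theorem B.8.** *Fix $\eta\in(0,1/4)$ and $C>0$.*

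*(a) Suppose a polynomial-time estimator satisfies*
$$
\|\hat\mu-\mu\|^2\le C\gamma_2(X)^{1-\eta}\,\mathcal C(\mu)^C\log^C(np)
$$
*with probability at least $2/3$, for all binary $X$ and all independent binary outcomes. Then the planted clique conjecture is false.*

*(b) Consider trees of depth one, Gaussian noise, and $\mu\in\mathcal M_S$, where $S$ consists of $s$ codes no two of which occur together. Suppose an estimator satisfies $\|\hat\mu-\mu\|^2\le C\sigma^2s\,r^{1/2-2\eta}\log^Cn$ with probability tending to one, uniformly over these models. Then one call to it distinguishes, with vanishing error, two explicit distributions $\mathbb P,\mathbb Q$ on data sets of size polynomial in $s$. Yet every polynomial $F$ of degree $o(s^\eta)$ satisfies*
$$
|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{var}_{\mathbb Q}F}.
$$

### B.2 Proofs of Theoretical Results

#### B.2.1 Proof of Lemma B.1

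We use four facts that follow from the definition of $\gamma_2$.

- Every entry satisfies $|W_{ij}|\le\gamma_2(W)$.
- Deleting rows or columns, or scaling them by numbers in $[-1,1]$, does not increase $\gamma_2$.
- We have $\gamma_2([W,W'])^2\le\gamma_2(W)^2+\gamma_2(W')^2$. To see this, normalize so that $\|b_j\|\le1$ and take direct sums.
- The matrix of entrywise products of $j$ columns of $W$ has norm at most $\gamma_2(W)^j$, by taking tensor products.

A row of $Z$ has at most $r(h+1)$ ones, which gives the first bound on $\gamma_2(Z)$. For the second, use the heavy-path decomposition, which joins each node to a child with the most leaves. A root-to-leaf path meets at most $1+\log_2p_0$ heavy paths. The nodes present in a record therefore form at most $r(1+\log_2p_0)$ initial segments of heavy paths. Each segment is a disjoint union of at most $1+\log_2(h+1)$ dyadic segments, and each node lies in at most that many dyadic segments. Factoring $Z$ through the dyadic segments gives the bound.

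The columns of $X$ with $w_A=\|z_A\|$ have unit length, so they form a matrix of norm at most one. The remaining columns with $|A|=j$ form a matrix of norm at most $2^{-j/2}$. Hence $\gamma_2(X)^2\le1+\sum_{j\ge0}2^{-j}=3$.

For (6), inclusion–exclusion gives
$$
1\{P_i=P\}=\sum_{P\subseteq A\subseteq S}(-1)^{|A|-|P|}z_{iA}.
$$
If $z_A\neq0$, let $A'$ be the antichain of lowest nodes of $A$. Then $z_A=z_{A'}$, $|A'|\le m$ and $w_{A'}\le w_A$. So $z_A$ is a column of $X$ times a coefficient at most $w_A$. Each level set of $f$ is a union of profile classes, and each $A$ contains at most $2^{|A|}$ profiles. This proves $\mathcal C(f)\le K(S)$.

Finally, each $A\subseteq S$ with $w_A>0$ lies in an observed profile $P$, and
$$
\sum_{A\subseteq P}(2\sqrt2\kappa)^{|A|}=(1+2\sqrt2\kappa)^{|P|}\le(4\kappa)^{|P|}.\qquad\square
$$

#### B.2.2 Proof of Lemma B.2

Put $\theta=\rho^2/(2\sigma^2\gamma\ell)$. We first find a deterministic $M\in\mathbb R^{n\times n}$ such that
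$$
\Phi(M):=\theta^{-1}\max_i\|M_{i\cdot}\|^2+\theta\max_j\|(I-M)^\top W_{\cdot j}\|^2\le\gamma. \tag{10}
$$
For probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^N$, let
$$
H=\theta^{-1/2}\operatorname{diag}(a)^{1/2},\qquad F=\theta^{1/2}W\operatorname{diag}(b)^{1/2}.
$$
Then $\Phi(M)$ is the maximum over $(a,b)$ of $\|HM\|_F^2+\|F^\top(I-M)\|_F^2$. This expression is convex in $M$ and linear in $(a,b)$, which ranges over a compact convex set. By Sion's minimax theorem, it suffices to bound its infimum over $M$ for each fixed $(a,b)$.

Suppose first that $a>0$, so that $\Sigma=H^2+FF^\top$ is invertible. At $M=\Sigma^{-1}FF^\top$ the expression equals
$$
\operatorname{tr}(H^2\Sigma^{-1}FF^\top)=\operatorname{tr}\{(H\Sigma^{-1}F)(HF)^\top\}\le\|H\Sigma^{-1}F\|_{\rm op}\,\|HF\|_*,
$$
where $\|\cdot\|_*$ is the trace norm. The matrix $H\Sigma^{-1}F$ is an off-diagonal block of the orthogonal projection $\Pi=[H,F]^\top\Sigma^{-1}[H,F]$. It is thus also a block of $\Pi-I/2$, and has norm at most $1/2$.

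Write $W=UV^\top$, where the rows of $U$ have length at most $\gamma$ and those of $V$ at most one. Then
$$
\|HF\|_*\le\|\operatorname{diag}(a)^{1/2}U\|_F\,\|\operatorname{diag}(b)^{1/2}V\|_F\le\gamma.
$$
If $a$ has zero entries, replace it by $a+t\mathbf 1$. This only increases the expression and gives the bound $\gamma\sqrt{1+nt}/2$; let $t\downarrow0$. Thus $\inf\Phi\le\gamma/2$, and (10) holds for some $M$.

By (1), (10) and a union bound, with probability at least $1-2(n+N)e^{-\ell}$,
$$
\|M\varepsilon\|_\infty\le\sigma\sqrt{2\ell\gamma\theta}=\rho,\qquad 
\|W^\top(I-M)\varepsilon\|_\infty\le\sigma\sqrt{2\ell\gamma/\theta}=\frac{2\sigma^2\gamma\ell}{\rho}.
$$
The lemma follows from $\langle\varepsilon,Wd\rangle=\langle M\varepsilon,Wd\rangle+\langle W^\top(I-M)\varepsilon,d\rangle$. $\square$

#### B.2.3 Proof of Theorem B.3

For feasible $B$, define
$$
\mu_B=\sum_vv\,q_v,\qquad Q(B)=\sum_{i,v}q_{iv}(v-\mu_i)^2.
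$$
Jensen's inequality gives $\|\mu_B-\mu\|^2\le Q(B)$. Also $\gamma\|B\|_1\ge1$, because $\sum_vq_{1v}=1$ and $|X_{1j}|\le\gamma$. Likewise $\gamma\,\mathcal C(f)\ge1$ for every $f$.

We claim that, with probability at least $1-\delta$,
$$
|\langle\varepsilon,\mu_B-\mu\rangle|\le\tfrac14\{Q(B)+\lambda\|B\|_1\} \tag{11}
$$
simultaneously for all finite $G\subset\mathbb R$ and all feasible $B$.

*Step 1: decomposition into scales.* Let $b=\sigma\sqrt{2\ell}$ and $\Delta_j=4b\,2^{-j}$. Put
$$
\phi(x)=\sin x-\tfrac12\sin2x=\sin x\,(1-\cos x).
$$
For every real $u$, telescoping gives
$$
u=\{u-\Delta_0\sin(u/\Delta_0)\}+\sum_{j=0}^{L-1}\Delta_j\,\phi(u/\Delta_j)+\Delta_L\sin(u/\Delta_L). \tag{12}
$$
Since $|\phi(x)|\le\min(|x|^3/2,\,3/2)$, summing two geometric series gives
$$
\sum_j\Delta_j^2\,|\phi(u/\Delta_j)|\le\sum_{\Delta_j\ge|u|}\frac{|u|^3}{2\Delta_j}+\frac32\sum_{\Delta_j<|u|}\Delta_j^2\le3u^2. \tag{13}
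$$
Insert (12), with $u=v-\mu_i$, into
$$
\langle\varepsilon,\mu_B-\mu\rangle=\sum_{i,v}\varepsilon_iq_{iv}(v-\mu_i).
$$

*Step 2: the first and last terms.* With probability at least $1-2ne^{-\ell}$ we have $\|\varepsilon\|_\infty\le b$. Since $|x-\sin x|\le x^2/2$, the first term of (12) contributes at most $bQ(B)/(2\Delta_0)=Q(B)/8$ in absolute value. The last contributes at most
$$
nb\Delta_L\le4b^2\le8\sigma^2\gamma\ell\|B\|_1.
$$

*Step 3: the middle terms.* Define $g^j\in\mathbb R^n$ by
$$
g^j_i=\sum_vq_{iv}\,\phi\{(v-\mu_i)/\Delta_j\}.
$$
With $a=v/\Delta_j$ and $t_i=\mu_i/\Delta_j$,
$$
\phi(a-t_i)=\sin a\cos t_i-\cos a\sin t_i-\tfrac12\sin2a\cos2t_i+\tfrac12\cos2a\sin2t_i.
$$
Let $W^j$ consist of four copies of $X$ side by side, with row $i$ multiplied by $\cos t_i$, $\sin t_i$, $\cos2t_i$ and $\sin2t_i$ respectively. Then $g^j=W^jd^j$ for a vector with $\|d^j\|_1\le3\|B\|_1$. The matrix $W^j$ is deterministic, does not depend on $G$, and has $\gamma_2(W^j)\le2\gamma$.

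Apply Lemma B.2 to $W^j$ with $\rho=\Delta_j/24$. Outside an event of probability $2(n+4p)e^{-\ell}$,
$$
\Delta_j|\langle\varepsilon,g^j\rangle|\le\frac{\Delta_j^2}{24}\|g^j\|_1+288\,\sigma^2\gamma\ell\|B\|_1.
$$
Because $q_{iv}\ge0$, (13) gives $\sum_j\Delta_j^2\|g^j\|_1\le3Q(B)$. Adding all contributions,
$$
|\langle\varepsilon,\mu_B-\mu\rangle|\le\tfrac14Q(B)+296\,\sigma^2\gamma L\ell\|B\|_1.
$$
The total failure probability is at most $8L(n+p)e^{-\ell}\le\delta$. This proves (11).

*Step 4: the basic inequality.* The objective in (4) equals
$$
\|\varepsilon\|^2+Q(B)+\lambda\|B\|_1-2\langle\varepsilon,\mu_B-\mu\rangle.
$$
Applying (11) to both $\hat B$ and any feasible $B$ gives
$$
Q(\hat B)+\lambda\|\hat B\|_1\le3\{Q(B)+\lambda\|B\|_1\}. \tag{14}
$$

*Step 5: discretization.* Take $f$ with $\mathcal C(f)<\infty$. Obtain $f'$ by moving each distinct value of $f$ to a nearest point of $G$. Level sets can only merge, so some feasible $B$ has $q_v=1\{f'=v\}$ and $\|B\|_1\le\mathcal C(f)$.

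Since $\|\varepsilon\|_\infty\le b$, every $\mu_i$ is within $\sigma/(2\sqrt n)$ of $G$. Hence $|f_i'-\mu_i|\le2|f_i-\mu_i|+\sigma/(2\sqrt n)$, and
$$
Q(B)\le5\|f-\mu\|^2+5\sigma^2/4.
$$
Substitute this in (14), and use $15\sigma^2/4\le\lambda\,\mathcal C(f)$. $\square$

#### B.2.4 Proof of Theorem B.5

Let $|S|\le s$ and $f\in\mathcal M_S$. The choice $a=1_S$, $e_i=|\hat\mu_i-f_i|$ is feasible in Step 1, because either $S$ meets $E_{ij}$ or $f_i=f_j$. So the optimal $e$ has $\|e\|\le\|\hat\mu-f\|$. For uniform $U$, $E|S_U|\le\sum_u4ra_u\le4rs$, which bounds $|\hat S|$.

Suppose records $i$ and $j$ have the same profile on $\hat S$, so that $E_{ij}\cap\hat S=\emptyset$. For each code of either record, the nodes at or above it that are absent from the other record form an upward path, possibly empty. These at most $2r$ paths cover $E_{ij}$.

Along one such path, the intervals of Step 2 join into a half-open interval that misses $U+\mathbb Z$. Its length is less than one, so the path has $a$-mass less than $1/(4r)$. Therefore $\sum_{u\in E_{ij}}a_u\le1/2$, and $|\hat\mu_i-\hat\mu_j|\le2(e_i+e_j)$.

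Within each profile class, the intervals $[\hat\mu_i-2e_i,\hat\mu_i+2e_i]$ thus intersect pairwise, so they have a common point. It follows that
$$
\|\tilde\mu-\hat\mu\|\le2\|e\|\le2\|\hat\mu-f\|.
$$
Finally, take $f$ nearest to $\mu$ in $\mathcal M_S$. Then
$$
\|\tilde\mu-\mu\|\le3\|\hat\mu-\mu\|+2\|f-\mu\|\le(3+2/\sqrt{15})\sqrt{R(S)}\le\sqrt{13R(S)}.\qquad\square
$$

#### B.2.5 Proof of Theorem B.6

Write $\mu_i=\mu(x_i)$ and $g_i=\sum_vq_{iv}(v-\mu_i)^2\ge0$. Let $Q_1(B)$ and $Q_2(B)$ be the sums of $g_i$ over the labeled and unlabeled records.

Conditionally on the design, (11) applies to the labeled records with $\sigma=1/2$, $\gamma=2$ and $\delta=1/n$. Hence (14) holds for $Q_1$, against every $B$ that is feasible on all $2n$ records.

To compare $Q_2$ with $Q_1$, generate the sample by drawing $n$ pairs and letting a fair coin choose the labeled member of each pair. Condition on the pairs, which fixes $X$. Let $\xi_i=1$ for unlabeled records and $\xi_i=-1$ for labeled ones. Then $\xi$ satisfies the moment bound in (1) with $\sigma^2=2$.

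Expanding the square shows that $g=Wd$, where
$$
W=[X,\operatorname{diag}(\mu)X,\operatorname{diag}(\mu)^2X],\qquad \gamma_2(W)\le3,\qquad\|d\|_1\le4\|B\|_1.
$$
By Lemma B.2 with $\rho=1/3$, with probability at least $1-1/n$, every feasible $B$ satisfies
$$
Q_2-Q_1\le\tfrac13(Q_1+Q_2)+144\ell\|B\|_1.
$$
Thus $Q_2\le2(Q_1+\lambda\|B\|_1)$.

Round $f$ to $G$, and use (14) and (6). With probability at least $1-2/n$,
$$
Q_2(\hat B)\le12\sum_{i\le n}\{f(x_i)-\mu_i\}^2+3/n+6\lambda K(S).
$$
On the complement, $Q_2(\hat B)\le n$. Take expectations and apply Jensen's inequality. The result follows because $2+3/n\le\lambda K(S)$, and profile $P$ is observed with probability at most $\min(1,2n\pi_P)$. $\square$

#### B.2.6 Proof of Proposition B.7

The construction uses near-duplicate columns, as in Zhang et al. (2017). Take a binary tree of depth $O(\log J)$ with leaves $a,b,1,\dots,J$, where $a$ and $b$ are siblings. The records are:

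- $J^2$ with code $j$ alone, for each $j\le J$;
- $J^3$ with both $a$ and $b$;
- $J$ with $a$ alone, and $J$ with no code.

Thus $n=2J^3+2J$. Put $\tau=\|\mu\|=\sigma\sqrt J$. For $S=\{a,b\}$ we have $K(S)=O(\log n)$, so Corollary B.4 gives the upper bound.

TSLA minimizes $\frac12\|y-\check\mu\|^2+\Lambda\Omega$, where $\check\mu$ is a free intercept plus a linear combination of the codes and sibling interactions. The only nonzero interaction here is $x_ax_b$. The coefficient $\beta_j$ of a code is the sum of node parameters along its root path.

The penalty $\Omega$ is a convex combination of two norms. One is an $\ell_1$ norm of $\beta$, with weights $\|x_j\|/\sqrt n\le1$; the weight of $a$ is $2^{-1/2}$. The other is a group norm of the node parameters, over the root and the sibling groups, with weights in $[3^{-1/2},1]$. The nodes on a root path lie in different groups, so $\Omega\ge|\beta_a|/\sqrt3$. Changing the parameter of leaf $j$ by $t$ changes $\Omega$ by at most $|t|$.

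Both $\mu$ and all fits lie in a fixed space of dimension $J+3$. With probability tending to one:

- the projection of $\varepsilon$ on this space has length at most $2\tau$;
- its projection on the span of $x_1,\dots,x_J$ has length at least $\tau/2$;
- $|\langle\varepsilon,\mu\rangle|\le\tau^2/100$.

On this event, suppose that $d=\check\mu-\mu$ has $\|d\|\le\tau/100$. Comparing the last two types of record gives $\beta_a\ge0.98\sigma$, so $\Omega\ge\sigma/2$. Optimality under rescaling of all parameters gives
$$
\Lambda\Omega=\langle\varepsilon-d,\mu+d\rangle\le0.04\tau^2,
$$
and hence $\Lambda\le0.08\sigma J$.

Optimality in the parameter of leaf $j$ gives $|\langle\varepsilon-d,x_j\rangle|\le\Lambda$. The columns $x_1,\dots,x_J$ are orthogonal and have length $J$. So the projection of $\varepsilon-d$ on their span has length at most $0.08\tau$, which forces $\|d\|\ge0.42\tau$. This contradiction proves $\|d\|^2\ge10^{-4}\sigma^2J$. $\square$

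#### B.2.7 Proof of Theorem B.8

*Part (a).* Take a random graph on $n+1$ vertices with a planted clique of size $w+1$, where $w=\lceil n^{1/2-\eta/4}\rceil$. We run the following procedure for each vertex $v_0$ and keep the largest clique found. It suffices to analyze a fixed $v_0$ in the clique. Let $V$ be the rest of the clique.

For the other $n$ vertices, let $y_i$ indicate adjacency to $v_0$. Given $V$, these outcomes are independent of each other and of the remaining edges, with mean $\mu=(\mathbf 1+1_V)/2$.

Let $M$ be the $\pm1$ adjacency matrix of the remaining graph, with unit diagonal. Let $X$ have as columns $\mathbf 1$, the coordinate vectors, and $(\mathbf 1+M_{\cdot j_1}\cdots M_{\cdot j_6})/2$ for all six-tuples, with products taken entrywise. Then $X$ is binary, has polynomial size, and satisfies $\gamma_2(X)\le\sqrt n$.

The vector $g_i=(w^{-1}\sum_{j\in V}M_{ij})^6$ is an average of six-fold products. So $g=X\beta$ with $\|\beta\|_1\le3$. It equals one on $V$, and $Eg_i\le15w^{-3}$ off $V$. Since $n/w^3\to0$, we have $\|g-1_V\|_1\le1$ with probability tending to one. Correcting by coordinate vectors represents $1_V$ with norm at most 4, and its complement with norm at most 5. Thus $\mathcal C(\mu)\le9$.

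The assumed estimator therefore has $\|\hat\mu-\mu\|^2=o(w)$ with probability at least $2/3-o(1)$. Then $\hat V=\{i:\hat\mu_i>3/4\}$ differs from $V$ in $o(w)$ vertices. By Hoeffding's inequality, with probability tending to one, each of the $n-w$ vertices outside the clique has at most $0.6w$ neighbors in $V$. Keeping the vertices with at least $3w/4$ neighbors in $\hat V$ recovers the clique.

*Part (b).* Let $n=\lfloor s^{2-\eta}\rfloor$ and $\alpha=s^{-1/2}$. Take $s^2$ codes in $s$ groups of size $s$. Under both distributions, the $\mu_i$ are independent Bernoulli$(\alpha)$ variables and $y_i=\mu_i+N(0,1)$.

Under $\mathbb Q$, all entries of $X_0$ are independent Bernoulli$(1/s)$, independently of $(\mu,y)$. Under $\mathbb P$, a set $S$ takes one uniform code from each group. Record $i$ has no code of $S$ if $\mu_i=1$, and one uniform code of $S$ otherwise. The other codes are as under $\mathbb Q$. Then $\mu\in\mathcal M_S$, and $r\le2s$ with probability tending to one.

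*Polynomials fail.* Let $a(y)=\Pr(\mu_i=1\mid y_i=y)$, and let $\varphi_t$ be the $N(t,1)$ density. Then
$$
Ea^2\le\frac{\alpha^2}{1-\alpha}\int\frac{\varphi_1^2}{\varphi_0}=O(1/s).
$$
For one record, the functions $\psi_A=\prod_{j\in A}\{(1-sx_j)/\sqrt{s-1}\}$ form an orthonormal basis under $\mathbb Q$. Under $\mathbb P$, given $S$ and $y$, the mean of $\psi_A$ is zero unless $A\subseteq S$. In that case it is $(s-1)^{-|A|/2}\{1-|A|(1-a)\}$.

Let $\mathcal L_S$ be the likelihood ratio of one record, and put $\nu=|S\cap S'|$ for an independent copy $S'$. Parseval's identity gives
$$
\chi:=E_{\mathbb Q}(\mathcal L_S\mathcal L_{S'})-1=\sum_{j\ge1}\binom\nu j\frac{E\{1-j(1-a)\}^2}{(s-1)^j}\le\frac{C_1\nu^2}{s^2}.
$$
Here we used $Ea^2=O(1/s)$ for $j=1$, and the bound $j^2$ on the numerator for $j\ge2$.

Expand $\prod_i\{1+(\mathcal L_S(x_i,y_i)-1)\}$, and retain the nonconstant terms that involve at most $d$ records. For a polynomial $F$ of degree at most $d$, Cauchy–Schwarz gives
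$$
|E_{\mathbb P}F-E_{\mathbb Q}F|^2\le\operatorname{var}_{\mathbb Q}(F)\sum_{j=1}^d\binom njE\chi^j.
$$
Since $\nu$ is binomial$(s,1/s)$, we have $Ee^\nu<6$ and $E\nu^{2j}\le6(2j)!$. The sum is therefore at most $6\sum_{j=1}^d(2C_1dn/s^2)^j$, which tends to zero when $d=o(s^\eta)$.

*The estimator gives a test.* Draw $\xi\sim N(0,I)$ and put $y'=y+\xi$, $y''=y-\xi$. Their noises are independent, with variance 2. Run the estimator on $(X_0,y')$ and let $\hat V=\{i:\hat\mu_i>1/2\}$. Declare $\mathbb P$ if $|\hat V|\ge n\alpha/2$ and the average of $y''$ over $\hat V$ exceeds $1/2$.

Under $\mathbb P$, the squared error is $O(s^{3/2-2\eta}\log^Cs)=o(n\alpha)$ with probability tending to one. Then $\hat V$ differs from $\{i:\mu_i=1\}$ in $o(n\alpha)$ records, and the test accepts with probability tending to one.

Under $\mathbb Q$, put $a_i'=E(\mu_i\mid y_i')$. As above, $E\sum_i(a_i')^2=O(n\alpha^2)$. Condition on $X_0$, $y'$ and $\hat V$, with $|\hat V|\ge n\alpha/2$. The average of $y''$ over $\hat V$ has mean at most $\{\sum_i(a_i')^2/|\hat V|\}^{1/2}=O_P(\sqrt\alpha)$ and variance at most $3/|\hat V|$. So the test accepts with probability tending to zero. $\square$
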